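\documentclass[12pt,oneside]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks,citecolor=red,linkcolor=red]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\cZ}{\mathcal{Z}}

\begin{document}

\title[Sharp Selection of Subsystems in $L^2(\log L)^\alpha$]{The Optimal Density and Leading Constant for Selecting Subsystems in $L^2(\log L)^\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fix $\alpha>0$, and let $\|\cdot\|_\Phi$ be the Luxemburg norm of $L^2(\log L)^\alpha$, where $\Phi(u)=u^2\log^\alpha u$ for large $u$. Given $n$ orthogonal functions $\varphi_i$ on a probability space, each bounded by $1$, keep every index independently with probability $\delta\in[1/n,1]$. For any $\varepsilon,B>0$ we prove that, with probability at least $1-n^{-B}$, the selected set $I$ satisfies
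$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi^2\le\left(\frac{1+\varepsilon}{2^\alpha}\max\left\{\delta\log^\alpha(en),\ \log^\alpha\frac{e\log(en)}{\log(e/\delta)}\right\}+K(\alpha,\varepsilon,B)\right)\|a\|_2^2
$$
for all coefficients. Thus the factor $(\log\log n)^{\alpha/2}$, which Burstein obtained for sets of size about $n/\log^{\alpha+1}n$, holds for sets of size $n(\log\log n/\log n)^\alpha$. If the functions are only bounded by $1$ in $L^p$, $p>2$, the estimate holds with constants that also depend on $p$.

We prove a matching lower bound for \emph{every} subset of the Walsh system, with the same leading constant. For every subset of the first $n$ exponentials, or of the characters of a finite abelian group, it holds up to a factor depending on $\alpha$. So no method of selection removes the $\log\log n$ factor at these densities, which answers a question of Burstein. The factor does disappear when the coefficients are measured in a normalized $l^r$ norm with $r>2$. The case $r=\infty$ gives the optimal exponent in a theorem of Kashin and Limonova.
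\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
Let $(\Omega,P)$ be a probability space. We write $\E$ for the integral over $\Omega$, $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and $\langle g,h\rangle=\E[g\overline h]$. Norms and inner products of vectors in $\mathbb C^n$ refer to counting measure. Logarithms are natural, $\log_+=\max(\log,0)$, and $n\ge2$. A \emph{$\delta$-random set} is a set $I\subset[n]$ which contains each index independently with probability $\delta$. The symbol $\Pr$ refers to this choice.

A set of integers is a $\Lambda(p)$-set, $p>2$, if the $L^p$ and $L^2$ norms are equivalent on the trigonometric polynomials with frequencies in the set. Rudin \cite{Rudin60} asked whether these classes differ for different $p$. Bourgain \cite{Bourgain89} showed that they do, by means of a selection theorem.

\begin{theorem}[Bourgain]\label{thm:bourgain}
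For $p>2$, any orthogonal system $(\varphi_i)_{i=1}^n$ with $\|\varphi_i\|_\infty\le1$ admits a set $I$ of at least $n^{2/p}$ indices such that $\|\sum_{i\in I}a_i\varphi_i\|_p\le K(p)\|a\|_2$ for all $a$.
\end{theorem}

Talagrand \cite{Talagrand95}, \cite[Section 19.3]{Talagrand21} derived Theorem \ref{thm:bourgain} from a general result on restrictions of operators into smooth Banach spaces. Recently Burstein, Iosevich and Krause \cite{BIK1} found a short proof by greedy approximation, on which we will build. Our subject is the endpoint $p=2$, with a logarithmic gain in integrability.

\begin{definition}
For $\alpha>0$ fix $u_0=u_0(\alpha)\ge e$, and set
$$
\Phi(u)=u^2\log^\alpha\big(\max(u,u_0)\big),\qquad \|f\|_\Phi=\inf\{k>0:\E\,\Phi(|f|/k)\le1\}.
$$
Then $\Phi$ is a Young function, and $\|\cdot\|_\Phi$ is the Luxemburg norm of the Zygmund space $L^2(\log L)^\alpha$. For a system $(\varphi_i)_{i=1}^n$ and $I\subset[n]$, put
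$$
\|U_I\|_\Phi=\sup_{\|a\|_2\le1}\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi .
$$
\end{definition}

Ryou \cite{Ryou22} extended the trigonometric case of Theorem \ref{thm:bourgain} to a class of Young functions $\Psi$, with sets of size about $\Psi^{-1}(n)^2$. This class covers the Zygmund spaces with $p>2$, but it does not contain $\Phi$. Motivated by signal recovery, Iosevich and Mayeli \cite{Iosevich25} asked for the case $p=2$. There one would hope for a set of size about $n/\log^\alpha n$ with $\|U_I\|_\Phi$ bounded. The closest earlier result is the main theorem of \cite{Burstein25}.

\begin{theorem}[Burstein]\label{thm:burstein}
Suppose that $(\varphi_i)_{i=1}^n$ is orthogonal, $\|\varphi_i\|_\infty\le1$, and $n$ is large. For $\delta=1/(e\log^{\alpha+1}n)$, a $\delta$-random set satisfies $|I|\ge\delta n$ and $\|U_I\|_\Phi\le K(\alpha)(\log\log n)^{\alpha/2}$ with probability at least $1/4$.
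\end{theorem}

Burstein also showed that the factor $(\log\log n)^{\alpha/2}$ is needed, in expectation, for random sets of exponentials of density $\log^{-\rho}n$. Whether some other set could do better was left open. We determine the answer at every density $\delta\in[1/n,1]$. It is expressed by the quantity
\begin{equation}\label{eq:M}
M_\alpha(n,\delta)=\max\left\{\delta\log^\alpha(en),\ \log^\alpha\frac{e\log(en)}{\log(e/\delta)}\right\}.
\end{equation}

\begin{remark}
Our main result, Theorem \ref{main}, gives $\|U_I\|_\Phi^2\le(1+\varepsilon)2^{-\alpha}M_\alpha(n,\delta)+K$ for $\delta$-random subsets of orthogonal systems bounded by $1$, with failure probability $n^{-B}$. In particular, the conclusion of Theorem \ref{thm:burstein} holds for sets that are larger by a factor of order $\log n\,(\log\log n)^\alpha$.

Theorem \ref{sharp} gives $\|U_I\|_\Phi^2\ge c(\alpha)M_\alpha(n,|I|/n)$ for every nonempty subset of the first $n$ exponentials, or of the characters of an abelian group of order $n$. For the Walsh system the leading constant is again $2^{-\alpha}$. So the $\log\log n$ factor cannot be avoided, and the hoped-for endpoint of Ryou's theorem is false.
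\end{remark}

Before \cite{Burstein25}, these spaces were studied by Kashin and Limonova \cite{Kashin20} and by Limonova \cite{Limonova23}, who used an equivalent norm. We give their results in the form quoted in \cite{Burstein25}.

\begin{theorem}\label{thm:KL}
Let $(\varphi_i)_{i=1}^n$ be orthogonal, and let $I$ be $\delta$-random with $\delta=\log^{-\rho}(n+3)$. Each of the following holds with high probability.
\begin{enumerate}
\item[(i)] (Limonova) If $\|\varphi_i\|_p\le1$ for some $p>2$, and $\alpha>3/2$, $\rho>2$, then
$$
\|U_I\|_\Phi\le K(\alpha,\rho,p)\log^{\frac12+\max(\frac\alpha2-\frac\rho4,\frac14)}(n+3).
$$
\item[(ii)] (Kashin--Limonova) If $\|\varphi_i\|_\infty\le1$ and $\alpha,\rho>0$, then for all $a$,
$$
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\le K(\alpha,\rho)\big(1+\log^{\frac\alpha2-\frac\rho4}(n+3)\big)|I|^{1/2}\|a\|_\infty .
$$
\end{enumerate}
\end{theorem}

\begin{remark}
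Theorem \ref{main} also covers systems bounded in $L^p$. For all $\alpha,\rho>0$ and large $n$, it replaces the logarithmic factor in (i) by $\log^{(\alpha-\rho)/2}n+(\log\log n)^{\alpha/2}$. Theorem \ref{coeff} refines the estimate by taking the distribution of the coefficients into account. It lowers the exponent $\frac\alpha2-\frac\rho4$ in (ii) to the optimal value $\frac\alpha2-\frac\rho2$, it needs only an $L^p$ bound, and it allows $l^r$ coefficients for every $r>2$. A simpler proof of (ii) was asked for in \cite{Burstein25}.
\end{remark}

The extra logarithm in the density of Theorem \ref{thm:burstein} comes from integrating a bound on $P(|f|>u)$. We bound the energy $\E[|f|^2\one_{|f|>u}]$ instead. With this change, Talagrand's theorem or \cite[Lemma 2.1]{BIK1} would already give the upper bound up to an unspecified constant. The leading constant and Theorem \ref{coeff} need two finer estimates, Propositions \ref{prop:one} and \ref{prop:two}. The second shows that the two terms in \eqref{eq:M} come from almost orthogonal coefficient vectors, which is why their maximum appears in place of their sum.

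Several ingredients are borrowed. The greedy scheme, the union bound over its states, and the use of two Chernoff parameters are from \cite{BIK1}. Related counts of level sets appear in \cite{HR,BIK2,BIK3}. The lower bound uses Szemer\'edi's cube argument \cite{Szemeredi69}. Such cubes, or parallelepipeds, are a classical obstruction to the $\Lambda(p)$ property; see Fournier and Pigno \cite{FP83} and Hare \cite{Hare88}. We make this obstruction quantitative in $L^2(\log L)^\alpha$.

\section{Results}
We begin with two estimates for random restrictions of coefficient sequences. The main result and its refinement are deduced from them, and the lower bounds come last. For $\delta\in[1/n,1]$ and $s\in[n]$ we abbreviate
$$
\ell=\log(en),\qquad D_s=\frac{\log(en/s)}{\log(e/\delta)},\qquad D=D_1,\qquad\theta=\log(eD).
$$
Thus $1\le\theta\le D\le\ell$, and $M:=M_\alpha(n,\delta)=\max(\delta\ell^\alpha,\theta^\alpha)$. The letter $K$ denotes constants whose value may change. They may depend on the fixed parameters $\alpha,p,B,\varepsilon,\eta$, but never on $n$, $\delta$ or the system.

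\subsection{Definitions and Random Restriction Estimates in \texorpdfstring{$L^p$}{Lp}}
In this subsection $2<p<\infty$, $q$ is the conjugate exponent, and $(\varphi_i)_{i=1}^n$ is orthogonal with $\|\varphi_i\|_p\le1$. The set $I$ is $\delta$-random, and $B>0$ is fixed. Define
$$
Ua=\sum_{i=1}^na_i\varphi_i,\qquad Tg=(\langle g,\varphi_i\rangle)_{i=1}^n,\qquad T_Ig=\one_I\cdot Tg .
$$
Since $\|\varphi_i\|_2\le1$, we have $\|Ua\|_2\le\|a\|_2$ and $\|Tg\|_2\le\|g\|_2$. For $x\in\mathbb C^n$, let $x_1^*\ge\dots\ge x_n^*$ be the numbers $|x_i|$ in decreasing order.

For $h\in L^p$ put $G(h)=\|h\|_p^{2-p}|h|^{p-2}h\in L^q$, with $G(0)=0$. We use the standard smoothness inequality (see, for example, \cite[Lemma 2.2]{BIK1})
\begin{equation}\label{eq:smooth}
\tfrac12\|h+v\|_p^2\le\tfrac12\|h\|_p^2+\re\langle G(h),v\rangle+\tfrac{p-1}2\|v\|_p^2\qquad(h,v\in L^p).
\end{equation}
It holds because, by H\"older's inequality, the second derivative of $t\mapsto\frac12\|h+tv\|_p^2$ is at most $(p-1)\|v\|_p^2$.

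Let $\cZ=(\mathbb Z+\mathrm i\mathbb Z)^n$. For $z\in\cZ$ and $R>1$ set
$$
|z|=\sum_{i=1}^n\big(|\re z_i|+|\operatorname{Im}z_i|\big),\qquad Y(z)=\frac1pTG(Uz),\qquad A_R(z)=\{i:|Y(z)_i|>R\}.
$$
The sets $A_R(z)$ are not random, and $A_R(0)$ is empty. The next lemma is the greedy approximation of \cite[Section 2.2]{BIK1}. We record its states as lattice points, and we confine each stage to a prescribed set of indices.

\begin{lemma}\label{lem:greedy}
Let $g\in L^q$ and $x=Tg$. Let $(V_k)_{k\in\mathbb Z}$ be subsets of $[n]$ with $V_k\subset V_{k+1}$. There are $z_k\in\cZ$, supported in $V_k$, such that
\begin{equation}\label{eq:budget}
\sum_{k\in\mathbb Z}4^{-k}|z_k|\le5p\|g\|_q^2
\end{equation}
and, for all $k$ and $R>1$,
\begin{equation}\label{eq:sandwich}
\{i\in V_k:|x_i|>(R+1)2^{-k}\}\subset V_k\cap A_R(z_k)\subset\{i:|x_i|>(R-1)2^{-k}\}.
\end{equation}
\end{lemma}

\begin{proof}
For \eqref{eq:sandwich} it suffices that $|2^kx_i-Y(z_k)_i|\le1$ on $V_k$. Choose $k_0$ with $\|x\|_\infty\le2^{-k_0}$, and put $z_k=0$ for $k\le k_0$. At stage $k>k_0$, start from $z=2z_{k-1}$. As long as some $i\in V_k$ has $|2^kx_i-Y(z)_i|>1$, choose $\sigma\in\{\pm1,\pm\mathrm i\}$ with
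$$
\re\big[\overline\sigma\,(2^kx_i-Y(z)_i)\big]\ge1/\sqrt2,
$$
and add $\sigma$ to the $i$th coordinate of $z$. When no such $i$ remains, set $z_k=z$.

To count the steps, follow the function $h=p^{-1}2^{-k}Uz$, which does not change when we pass from one stage to the next. The potential $W(h)=\frac12\|h\|_p^2-\re\langle g,h\rangle$ starts at $0$ and is always at least $-\frac12\|g\|_q^2$. A step adds $p^{-1}2^{-k}\sigma\varphi_i$ to $h$, and $TG(h)=2^{-k}Y(z)$. By \eqref{eq:smooth}, the step lowers $W$ by at least
$$
\frac{4^{-k}}{p\sqrt2}-\frac{(p-1)4^{-k}}{2p^2}\ge\frac{4^{-k}}{5p}.
$$
So each stage $k$ ends after finitely many steps $m_k$, and $\sum_k4^{-k}m_k\le\frac52p\|g\|_q^2$. Finally, $|z_k|\le\sum_{j\le k}2^{k-j}m_j$, whence $\sum_k4^{-k}|z_k|\le2\sum_j4^{-j}m_j$.
\end{proof}

For a fixed set $A\subset[n]$ and $\lambda,t>0$, Markov's inequality applied to $e^{\lambda|I\cap A|}$ gives
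\begin{equation}\label{eq:chernoff}
\Pr\big(\lambda|I\cap A|>(e^\lambda-1)\delta|A|+t\big)\le e^{-t}.
\end{equation}
To sum this over $\cZ$, put $H(m)=m\log(e+n/m)$, $H(0)=0$, and $\beta=B+5$. The function $H$ is increasing, and $\max(m,\log n)\le H(m)\le2m\ell$ for $m\ge1$. The number of $z\in\cZ$ with $|z|=m$ is at most $\binom{4n+m}m\le(e+4en/m)^m\le e^{3H(m)}$. Therefore
\begin{equation}\label{eq:count}
\sum_{z\in\cZ\setminus\{0\}}e^{-\beta H(|z|)}\le n^{-B}\sum_{m\ge1}e^{-2m}\le\frac{n^{-B}}6 .
\end{equation}

In our first estimate the coefficient of $\delta$ is close to $1$, and the error improves when the largest coordinates are discarded.

\begin{proposition}\label{prop:one}
Let $0<\eta\le1/2$. With probability at least $1-n^{-B}/3$, for all $s\in[n]$ and all $g$ with $\|g\|_2\le1$,
$$
\sum_{j\ge s}\big((T_Ig)_j^*\big)^2\le(1+\eta)\delta+K\sqrt{D_s}\,\|g\|_q .
$$
\end{proposition}

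\begin{proof}
Fix $R\ge3$ and $\lambda_0\in(0,1/2]$, depending only on $\eta$, with $(\frac{R+1}{R-1})^2e^{\lambda_0}\le1+\eta$. Put $\lambda_1=\frac12\log(e/\delta)\ge\lambda_0$. We use \eqref{eq:chernoff}, \eqref{eq:count} and $e^\lambda-1\le\lambda e^\lambda$. With the stated probability,
\begin{equation}\label{eq:event1}
|I\cap A_R(z)|\le e^\lambda\delta|A_R(z)|+\frac{\beta H(|z|)}\lambda\qquad\text{for all }z\in\cZ,\ \lambda\in\{\lambda_0,\lambda_1\}.
\end{equation}
Fix such an $I$, and let $\lambda$ be either value. For all integers $m\ge0$ we claim that
\begin{equation}\label{eq:Hs}
\frac{\beta H(m)}\lambda\le s-1+\frac{Km\log(en/s)}\lambda .
\end{equation}
For $s=1$ this follows from $H(m)\le2m\ell$. For $s\ge2$, apply the inequality $H(m)\le t+m\log(e+n/t)$ with $t=(s-1)\lambda_0/\beta$. That inequality is clear if $m\ge t$ or $m=0$. If $0<m<t$, it follows from $e+n/m\le(t/m)(e+n/t)$ and $m\log(t/m)\le t$.

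Let $g\neq0$ and $x=Tg$. Put $N(u)=|\{i:|x_i|>u\}|$ and
$$
N_s(u)=|\{j\ge s:(T_Ig)_j^*>u\}|=\max\big(|\{i\in I:|x_i|>u\}|-s+1,\,0\big).
$$
For $\tau\in[1,2]$, apply Lemma \ref{lem:greedy} to $\tau g$ with every $V_k=[n]$. Writing $t_k=2^{-k}/\tau$, we obtain from \eqref{eq:sandwich}, \eqref{eq:event1} and \eqref{eq:Hs} that
$$
N_s((R+1)t_k)\le e^\lambda\delta N((R-1)t_k)+\frac{K\log(en/s)}\lambda|z_k| .
$$
Multiply by $t_k^2$ and sum. By \eqref{eq:budget},
$$
\sum_kt_k^2N_s((R+1)t_k)\le e^\lambda\delta\sum_kt_k^2N((R-1)t_k)+\frac{K\log(en/s)}\lambda\|g\|_q^2 .
$$
Now integrate over $\tau\in[1,2]$ against $d\tau/\tau$. For any $b>0$,
$$
\int_1^2\sum_kt_k^2N(bt_k)\frac{d\tau}\tau=\int_0^\infty uN(bu)\,du=\frac{\|x\|_2^2}{2b^2},
$$
and the same identity applies to $N_s$. With $\rho=D_s\|g\|_q^2$, we arrive at
$$
\sum_{j\ge s}\big((T_Ig)_j^*\big)^2\le\Big(\frac{R+1}{R-1}\Big)^2e^\lambda\delta+\frac{K\log(e/\delta)}\lambda\rho .
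$$
If $\rho\le\delta$, take $\lambda=\lambda_0$ and use $\rho\log(e/\delta)\le\rho\log(e/\rho)\le2\sqrt\rho$. If $\delta<\rho\le1$, take $\lambda=\lambda_1$; the right side is then at most $4\sqrt{e\delta}+K\rho\le K\sqrt\rho$. If $\rho>1$, the proposition follows from $\|Tg\|_2\le1$.
\end{proof}

The second estimate concerns the overlap of two coefficient sequences. Its point is that only one of the two functions is charged the factor $\ell$.

\begin{proposition}\label{prop:two}
With probability at least $1-n^{-B}/6$, for all $g,h\in L^2$,
$$
\sum_{i\in I}\min\big(|(Tg)_i|,|(Th)_i|\big)^2\le K\Big(\delta\|g\|_2^2+\delta^2\|h\|_2^2+\log(e/\delta)\|g\|_q^2+\ell\|h\|_q^2\Big).
$$
\end{proposition}

\begin{proof}
Put $\kappa=2\log(e/\delta)$, so that $e^{-\kappa}=\delta^2/e^2$. For $V\subset[n]$,
$$
\sum_{z\in\cZ,\ \operatorname{supp}z\subset V}e^{-\kappa|z|}=\Big(\frac{1+e^{-\kappa}}{1-e^{-\kappa}}\Big)^{2|V|}\le\exp(6e^{-\kappa}|V|)\le e^{\delta^2|V|}.
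$$
Combine this with \eqref{eq:count} and with \eqref{eq:chernoff} for $\lambda=1$. With the stated probability,
\begin{equation}\label{eq:event2}
|I\cap V\cap A_3(z)|\le2\delta|V\cap A_3(z)|+\kappa|z|+\delta^2|V|+\beta H(|w|)
\end{equation}
whenever $w\in\cZ$, $V=A_3(w)$, and $z\in\cZ$ is supported in $V$. The case $w=0$ is trivial. Fix such an $I$, and let $x=Tg$, $y=Th$.

Apply Lemma \ref{lem:greedy} to $h$, with all index sets equal to $[n]$. Call the resulting lattice points $w_k$, and put $V_k=A_3(w_k)$. By \eqref{eq:sandwich},
$$
\{i:|y_i|>4\cdot2^{-k}\}\subset V_k\subset\{i:|y_i|>2\cdot2^{-k}\}\subset V_{k+1}.
$$
We may therefore apply Lemma \ref{lem:greedy} to $g$ with these sets $V_k$, which gives points $z_k$ supported in $V_k$. By \eqref{eq:sandwich} and \eqref{eq:event2},
\begin{multline*}
|\{i\in I:\min(|x_i|,|y_i|)>4\cdot2^{-k}\}|\le|I\cap V_k\cap A_3(z_k)|\\
\le2\delta|\{i:|x_i|>2\cdot2^{-k}\}|+\delta^2|\{i:|y_i|>2\cdot2^{-k}\}|+\kappa|z_k|+2\beta\ell|w_k| .
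\end{multline*}
Multiply by $4^{-k}$ and sum over $k$. The result follows from \eqref{eq:budget} and the bounds $t^2/4\le\sum_{k:\,2^{-k}<t}4^{-k}\le4t^2/3$, valid for $t\ge0$.
\end{proof}

\subsection{Main Result}
Set $\gamma_p=\frac p{2(p-2)}$ for $2<p<\infty$, and $\gamma_\infty=\frac12$.

\begin{theorem}\label{main}
Let $\alpha,\varepsilon,B>0$ and $2<p\le\infty$. There is a constant $K=K(\alpha,p,\varepsilon,B)$ with the following property. Let $(\varphi_i)_{i=1}^n$ be orthogonal with $\|\varphi_i\|_p\le1$, let $\delta\in[1/n,1]$, and let $I$ be $\delta$-random. Then, with probability at least $1-n^{-B}$, for every $a\in\mathbb C^n$,
\begin{equation}\label{eq:main}
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi^2\le\Big((1+\varepsilon)\gamma_p^\alpha\,M_\alpha(n,\delta)+K\Big)\|a\|_2^2 .
\end{equation}
\end{theorem}

\begin{remark}
Take $p=\infty$ and $\delta=(1+\eta)(\log\log n/\log n)^\alpha$ with $\eta$ small. Then $M=(1+\eta+o(1))(\log\log n)^\alpha$, and $|I|$ is concentrated near $\delta n$ by Chernoff's inequality. So for any $\varepsilon,B>0$, a suitable $\eta$, and large $n$, with probability at least $1-n^{-B}$,
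$$
|I|\ge n\Big(\frac{\log\log n}{\log n}\Big)^\alpha\qquad\text{and}\qquad\|U_I\|_\Phi\le(1+\varepsilon)\Big(\frac{\log\log n}2\Big)^{\alpha/2}.
$$
In \cite{Burstein25}, Theorem \ref{thm:burstein} is also stated with the factor $\log^{\alpha/2}(u_0+S^2\log n)$, where $S=\max_i\|\varphi_i\|_p\le1$ for a fixed $p>2$. That form also extends to this density, since Theorem \ref{main} applied to $\varphi_i/S$ gives the factor $KS(\log\log n)^{\alpha/2}$, which is at most a constant times it.
\end{remark}

We will often use the elementary inequality
\begin{equation}\label{eq:elem}
(x+y)^\alpha\le(1+\eta)x^\alpha+K(\alpha,\eta)y^\alpha\qquad(x,y\ge0,\ \eta>0).
\end{equation}
Let $\nu$ be the measure on $[0,\infty)$ with $\nu([0,x])=x^\alpha$. For $C\ge1$, integration by parts and \eqref{eq:elem} with $\eta/C$ give
\begin{equation}\label{eq:exp}
C\int_x^\infty e^{-(v-x)/2}d\nu(v)=\frac C2\int_0^\infty e^{-y/2}\big((x+y)^\alpha-x^\alpha\big)dy\le\eta x^\alpha+K(\alpha,\eta,C).
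\end{equation}
The next lemma reduces the Orlicz norm to the energy above a given height.

\begin{lemma}\label{lem:tail}
Let $2<p<\infty$, and let $(\varphi_i)$ be orthogonal with $\|\varphi_i\|_p\le1$. Let $f=Ua$, where $a$ is supported in $I$ and $\|a\|_2=1$. For $v\ge0$ put
$$
E_v=\{|f|>e^{\gamma_pv}\},\qquad Q(v)=\E\big[|f|^2\one_{E_v}\big],\qquad g_v=Q(v)^{-1/2}f\one_{E_v},
$$
with $g_v=0$ if $Q(v)=0$. Then $Q$ is nonincreasing, $Q\le1$, and
\begin{gather}
\|g_v\|_2\le1,\qquad\|g_v\|_q^2\le e^{-v},\qquad Q(v)=|\langle T_Ig_v,a\rangle|^2,\label{eq:dual}\\
\|f\|_\Phi^2\le\log^\alpha u_0+\gamma_p^\alpha\int_0^\infty Q\,d\nu .\label{eq:norm}
\end{gather}
Moreover, with $\ell'=\ell+\log(1/\delta)$ and any $\eta>0$,
\begin{equation}\label{eq:far}
\int_{\ell'}^\infty Q\,d\nu\le\eta\delta(\ell')^\alpha+K .
\end{equation}
\end{lemma}

\begin{proof}
Since $\|f\|_2\le1$ and $2\gamma_p(1-2/p)=1$, Chebyshev's inequality gives $P(E_v)^{1-2/p}\le e^{-v}$. H\"older's inequality then bounds $\|g_v\|_q^2$ by $e^{-v}$. Also $\langle T_Ig_v,a\rangle=\langle g_v,f\rangle=Q(v)^{1/2}$. This proves \eqref{eq:dual}.

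By Fubini's theorem, the right side of \eqref{eq:norm} equals $k^2:=\log^\alpha u_0+\E[|f|^2\log_+^\alpha|f|]$. As $k\ge1$, we have $\Phi(|f|/k)\le k^{-2}|f|^2(\log^\alpha u_0+\log_+^\alpha|f|)$. The integral of the last expression is at most $1$, which proves \eqref{eq:norm}.

Finally, $\|f\|_p\le\|a\|_1\le\sqrt n$, so $Q(v)\le\|f\|_p^2P(E_v)^{1-2/p}\le ne^{-v}$. For $v\ge\ell'$ this is at most $\delta e^{-(v-\ell')/2}$, and \eqref{eq:exp} gives \eqref{eq:far}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Since $\gamma_p\to\frac12$ as $p\to\infty$, the case $p=\infty$ follows from the case of a large finite $p$ depending on $\alpha$ and $\varepsilon$. So let $p<\infty$ and $0<\eta\le1/2$. Fix a set $I$ for which the conclusions of Propositions \ref{prop:one} and \ref{prop:two} hold, and let $f$ be as in Lemma \ref{lem:tail}. Since $\eta$ is arbitrary, by \eqref{eq:norm} it is enough to prove that
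\begin{equation}\label{eq:goal}
\int_0^\infty Q\,d\nu\le(1+7\eta)M+K .
\end{equation}

\emph{Step 1: a bound by the sum of the two terms.} Proposition \ref{prop:one} with $s=1$, together with \eqref{eq:dual}, gives
\begin{equation}\label{eq:Q}
Q(v)\le\|T_Ig_v\|_2^2\le(1+\eta)\delta+Ke^{-(v-\theta)/2}.
\end{equation}
Use $Q\le1$ on $[0,\theta]$, use \eqref{eq:Q} and \eqref{eq:exp} on $[\theta,\ell']$, and use \eqref{eq:far} beyond $\ell'$. This yields
$$
\int_0^\infty Q\,d\nu\le(1+\eta)\theta^\alpha+(1+2\eta)\delta(\ell')^\alpha+K .
$$
The function $\delta\log^\alpha(1/\delta)$ is bounded, so $\delta(\ell')^\alpha\le(1+\eta)\delta\ell^\alpha+K$ by \eqref{eq:elem}. Hence
$$
\int_0^\infty Q\,d\nu\le(1+4\eta)(\theta^\alpha+\delta\ell^\alpha)+K .
$$
This proves \eqref{eq:goal} if $\min(\theta^\alpha,\delta\ell^\alpha)\le\eta M$. After enlarging $K$, it also proves \eqref{eq:goal} for $n$ below any fixed bound.

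\emph{Step 2: the two terms share one unit of energy.} We may now assume that $n$ is large and that $\eta\theta^\alpha\le\delta\ell^\alpha\le\theta^\alpha/\eta$. Below, $o(1)$ denotes quantities that tend to $0$ as $n\to\infty$, at a rate depending only on $\alpha,p,\eta,B$. Since $1\le\theta\le\log(e\ell)$,
$$
\eta\ell^{-\alpha}\le\delta\le\eta^{-1}\ell^{-\alpha}\log^\alpha(e\ell).
$$
Thus $\delta=o(1)$, $\log(e/\delta)\le K\log\ell$, $\theta=(1+o(1))\log\ell$ and $\ell'=(1+o(1))\ell$. In particular, $M\to\infty$. Put
$$
v_1=\sqrt{\log\ell},\qquad v_2=\sqrt\ell,\qquad x=T_Ig_{v_1},\qquad y=\delta^{-1/2}T_Ig_{v_2}.
$$
Then $\|x\|_2\le1$, and \eqref{eq:Q} gives
$$
\|y\|_2^2\le1+\eta+K\delta^{-1}\sqrt\ell\,e^{-v_2/2}=1+\eta+o(1).
$$
Apply Proposition \ref{prop:two} to $g=g_{v_1}$ and $h=\delta^{-1/2}g_{v_2}$. By \eqref{eq:dual},
$$
\sum_i\min(|x_i|,|y_i|)^2\le K\big(2\delta+\log(e/\delta)e^{-v_1}+\ell\delta^{-1}e^{-v_2}\big)=o(1).
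$$
Write $|x_i||y_i|$ as the minimum of the two factors times their maximum. The Cauchy--Schwarz inequality then shows that $\langle x,y\rangle=o(1)$. The largest eigenvalue of the Gram matrix of $x$ and $y$ is at most $\max(\|x\|_2^2,\|y\|_2^2)+|\langle x,y\rangle|$. Therefore
\begin{equation}\label{eq:share}
Q(v_1)+\frac{Q(v_2)}\delta=|\langle x,a\rangle|^2+|\langle y,a\rangle|^2\le1+\eta+o(1).
\end{equation}

\emph{Step 3: integration.} For large $n$ we have $v_1<\theta<v_2<\ell'$. By monotonicity of $Q$ and \eqref{eq:share},
$$
\int_{v_1}^\theta Q\,d\nu+\int_{v_2}^{\ell'}Q\,d\nu\le Q(v_1)\theta^\alpha+\frac{Q(v_2)}\delta\,\delta(\ell')^\alpha\le(1+\eta+o(1))M .
$$
The interval $[0,v_1]$ contributes at most $v_1^\alpha=o(1)M$. By \eqref{eq:Q} and \eqref{eq:exp}, the interval $[\theta,v_2]$ contributes at most $2\delta\ell^{\alpha/2}+\eta\theta^\alpha+K\le(\eta+o(1))M$. By \eqref{eq:far}, the interval $[\ell',\infty)$ contributes at most $(\eta+o(1))M$. The total is at most $(1+3\eta+o(1))M$, and \eqref{eq:goal} follows.
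\end{proof}

Up to a constant factor, the following theorem is stronger than Theorem \ref{main}. It shows that only the largest coefficients pay the full factor $\theta^\alpha$.

\begin{theorem}\label{coeff}
Let $\alpha,B>0$ and $2<p\le\infty$. Let $(\varphi_i)_{i=1}^n$ be orthogonal with $\|\varphi_i\|_p\le1$, let $\delta\in[1/n,1]$, and let $I$ be $\delta$-random. With probability at least $1-n^{-B}$, every $a$ supported in $I$ satisfies
\begin{equation}\label{eq:lorentz}
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi^2\le K(\alpha,p,B)\sum_{j=1}^n(a_j^*)^2\left[\delta\log^\alpha(en)+\log^\alpha\Big(e+\frac{\log(en/j)}{\log(e/\delta)}\Big)\right].
\end{equation}
On this event, if $|I|\ge\delta n/2$, then for $2<r\le\infty$ and all $a$,
\begin{equation}\label{eq:lr}
\Big\|\sum_{i\in I}a_i\varphi_i\Big\|_\Phi\le K(\alpha,p,B,r)\big(1+\sqrt\delta\log^{\alpha/2}(en)\big)|I|^{\frac12-\frac1r}\|a\|_r .
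\end{equation}
\end{theorem}

\begin{remark}
The condition $|I|\ge\delta n/2$ fails with probability at most $e^{-\delta n/8}$. At $\delta=\log^{-\alpha}(en)$, the constant in \eqref{eq:lr} is independent of $n$. So at the density suggested by Ryou's theorem a uniform bound holds for every $r>2$, while Theorem \ref{sharp} shows that it fails for $r=2$.
\end{remark}

\begin{proof}[Proof of Theorem \ref{coeff}]
We may assume that $p<\infty$ and $\|a\|_2=1$. Work on the event of Proposition \ref{prop:one} with $\eta=1/2$, and use the notation of Lemma \ref{lem:tail}. The numbers $D_j$ decrease, and $D_n\le1$. Given $v\ge0$, let $s$ be the least index with $D_s\le e^{v/2}$, and put $x=T_Ig_v$. By \eqref{eq:dual} and the rearrangement inequality,
$$
Q(v)^{1/2}\le\sum_jx_j^*a_j^*\le\Big(\sum_{j<s}(a_j^*)^2\Big)^{1/2}+\Big(\sum_{j\ge s}(x_j^*)^2\Big)^{1/2}.
$$
Here $j<s$ exactly when $v<2\log D_j$, and $\sqrt{D_s}\|g_v\|_q\le e^{-v/4}$. Proposition \ref{prop:one} therefore gives
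$$
Q(v)\le2\sum_j(a_j^*)^2\one_{\{v<2\log D_j\}}+3\delta+Ke^{-v/4}.
$$
Integrate this over $[0,\ell']$, add \eqref{eq:far}, and note that $\ell'\le2\ell$. We get
$$
\int_0^\infty Q\,d\nu\le2\sum_j(a_j^*)^2(2\log_+D_j)^\alpha+K\delta\ell^\alpha+K,
$$
and \eqref{eq:lorentz} follows from \eqref{eq:norm}.

Now let $m=|I|\ge\delta n/2$. For $j\le m$ we have $\log(en/j)\le\log(e/\delta)+\log(2m/j)$, so $D_j\le1+\log(2m/j)$. If $t<\infty$ is the exponent conjugate to $r/2$, then
$$
\sum_{j\le m}\log^{\alpha t}(e+D_j)\le m\int_0^1\log^{\alpha t}\big(4+\log(2/u)\big)du=K(\alpha,r)m .
$$
H\"older's inequality in \eqref{eq:lorentz} now gives \eqref{eq:lr}.
\end{proof}

\subsection{Sharpness Result for Every Subset}
By a \emph{character system} we mean either the $n$ characters of a finite abelian group of order $n$ with uniform measure, or the \emph{trigonometric system} $\varphi_k(x)=e^{2\pi\mathrm ikx}$, $k\in[n]$, on $\mathbb R/\mathbb Z$. The \emph{Walsh system} is the character system of a power of $\mathbb Z/2\mathbb Z$.

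\begin{theorem}\label{sharp}
Let $\alpha>0$ and $0<\varepsilon<1$. There are $c=c(\alpha)>0$ and $K=K(\alpha,\varepsilon)$ such that the following hold for every character system and every nonempty $I\subset[n]$, with $\delta=|I|/n$.
\begin{enumerate}
\item[(a)] $\big\||I|^{-1/2}\sum_{i\in I}\varphi_i\big\|_\Phi^2\ge(1-\varepsilon)2^{-\alpha}\delta\log^\alpha(en)-K$.
\item[(b)] $\|U_I\|_\Phi^2\ge c\,M_\alpha(n,\delta)$.
\item[(c)] For the Walsh system, $\|U_I\|_\Phi^2\ge(1-\varepsilon)2^{-\alpha}M_\alpha(n,\delta)-K$.
\end{enumerate}
Moreover, for any $\delta\in[1/n,1]$ and $B>0$, the inequality in (c) holds with probability at least $1-n^{-B}$ for a $\delta$-random subset of the trigonometric system, with $K=K(\alpha,\varepsilon,B)$.
\end{theorem}

\begin{remark}
Consider a character system with $n$ large. By (b), every subset of size at least $n/\log^\rho n$ has $\|U_I\|_\Phi\ge c(\alpha,\rho)(\log\log n)^{\alpha/2}$. Also, a bound of this order forces $|I|=O(n(\log\log n/\log n)^\alpha)$. Part (a) shows that the factor $\sqrt\delta\log^{\alpha/2}(en)$ in \eqref{eq:lr} is necessary.
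\end{remark}

The proof uses two lemmas.

\begin{lemma}\label{lem:lower}
Let $0<\mu\le1$, $t>0$ and $0<\eta<1$. If $\E[|f|^2\one_{|f|^2\ge t}]\ge\mu$, then
$$
\|f\|_\Phi^2\ge(1-\eta)2^{-\alpha}\mu\log_+^\alpha t-K(\alpha,\eta).
$$
\end{lemma}

\begin{proof}
Put $k=\|f\|_\Phi$. We may assume that $t$ is large in terms of $\alpha,\eta$ and that $k^2\le\log^\alpha t$, as otherwise the claim is trivial. From $\E\,\Phi(|f|/k)\le1$ we get $k^2\ge\mu\log_+^\alpha(\sqrt t/k)$. It remains to note that
$$
\log(\sqrt t/k)\ge\tfrac12\log t-\tfrac\alpha2\log\log t\ge\tfrac12(1-\eta)^{1/\alpha}\log t .
$$
\end{proof}

Identify the index set of a character system with the corresponding subset $\Gamma$ of the dual group, written additively. In both cases $|\Gamma|=n$ and $|\Gamma-\Gamma|\le2n$. We write $\chi_\xi$ for the character with frequency $\xi$. The following is a form of Szemer\'edi's cube lemma in which the vertices are distinct.

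\begin{lemma}\label{lem:cube}
Let $I\subset\Gamma$ have $\delta n$ elements, and let $d\ge1$ satisfy $2^d\log(4/\delta)\le\log n$. There are frequencies $\xi_0,\dots,\xi_d$ such that the $2^d$ sums $\xi_0+\sum_{j\in J}\xi_j$, $J\subset[d]$, are distinct and belong to $I$.
\end{lemma}

\begin{proof}
Starting with $I_0=I$, we construct sets $I_j=I_{j-1}\cap(I_{j-1}-\xi_j)$ with $|I_j|\ge4n(\delta/4)^{2^j}$. Suppose that $I_j$ has been constructed and $j<d$. The hypothesis on $d$ gives $|I_j|\ge4\sqrt n$ and $3^j\le e^{2^j}\le\sqrt n$. We have
$$
\sum_{\xi\in\Gamma-\Gamma}|I_j\cap(I_j-\xi)|=|I_j|^2 .
$$
Frequencies of the form $\sum_{k=1}^j\sigma_k\xi_k$, with $\sigma_k\in\{0,\pm1\}$, contribute at most $3^j|I_j|\le|I_j|^2/2$ to this sum. So some $\xi_{j+1}$ not of this form gives $|I_{j+1}|\ge|I_j|^2/(4n)$, as required. At the end, take any $\xi_0\in I_d$. All the sums lie in $I$ by construction. If two of them were equal, then some $\xi_{j+1}$ would have the excluded form.
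\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Let $\eta\in(0,1/4)$ be small in terms of $\varepsilon$.

\emph{Part (a).} Put $f=|I|^{-1/2}\sum_{i\in I}\varphi_i$. We claim that Lemma \ref{lem:lower} applies with
$$
\mu=(1-4\eta)\delta,\qquad t=\eta^3\delta^2n .
$$
On a finite group this is clear, since $|f|^2=\delta n$ at the identity, which has measure $1/n$.

For the trigonometric system, work on $[-\frac12,\frac12]$. Put $h=n^{-1/2}\sum_{k\le n}\varphi_k$ and $E=\{|x|\le1/(\eta^2\delta n)\}$. Since $|h(x)|\le1/(2\sqrt n|x|)$, we have $\|h\one_{E^c}\|_2\le\eta\sqrt\delta$. Hence
$$
\sqrt\delta=\langle f,h\rangle\le\|f\one_E\|_2+\eta\sqrt\delta,
$$
so $\|f\one_E\|_2^2\ge(1-2\eta)\delta$. The part of $E$ where $|f|^2<t$ contributes at most $tP(E)\le2\eta\delta$. This proves the claim.

Finally, $\ell\le\log_+t+\log(e\eta^{-3}\delta^{-2})$. Thus \eqref{eq:elem} gives $\delta\ell^\alpha\le(1+\eta)\delta\log_+^\alpha t+K$, and (a) follows.

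\emph{Parts (b) and (c).} We have $\|U_I\|_\Phi\ge1$ because $\Phi(u)\ge u^2$. So it suffices to prove (b) up to an additive constant. In view of (a), only the term $\theta^\alpha$ of $M$ remains, and we may assume that $D\ge12$. Since $\log n/\log(4/\delta)\ge D/6$, Lemma \ref{lem:cube} applies with $d=\lfloor\log_2(D/6)\rfloor$. Note that $d\log2\ge\theta-4$. The function
$$
f=2^{-d/2}\chi_{\xi_0}\prod_{j=1}^d(1+\chi_{\xi_j})
$$
has its frequencies in $I$, and its coefficient vector has norm $1$. Put $r_j=\re\chi_{\xi_j}$, so that
$$
F:=|f|^2=\prod_{j=1}^d(1+r_j).
$$
For the Walsh system, $F$ takes only the values $0$ and $2^d$. Lemma \ref{lem:lower} with $\mu=1$ and $t=2^d$, followed by \eqref{eq:elem}, proves (c).

For a general character system, let $F_j=\prod_{k\ne j}(1+r_k)$. The vertices of the cube are distinct, so $\E F_j=\E F=1$, and therefore $\E[F_jr_j]=0$. The Fourier coefficients of $F_j$ are nonnegative and $r_j^2=\frac12+\frac12\re\chi_{2\xi_j}$, so $\E[F_jr_j^2]\ge\frac12$. On $[-1,1]$ we have $(1+r)\log(1+r)\ge r+r^2/4$, with the convention $0\log0=0$. Hence
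$$
\E[F\log F]=\sum_{j=1}^d\E\big[F_j(1+r_j)\log(1+r_j)\big]\ge\frac d8 .
$$
On the other hand, $\log F\le d$, so
$$
\E[F\log F]\le\frac d{16}+d\,\E\big[F\one_{F\ge e^{d/16}}\big].
$$
Thus Lemma \ref{lem:lower} applies with $\mu=1/16$ and $t=e^{d/16}$. It gives $\|f\|_\Phi^2\ge c(\alpha)\theta^\alpha-K(\alpha)$, which proves (b).

\emph{Random trigonometric sets.} If $D\le D_0$, then $\delta\le e(en)^{-1/D_0}$, and $M$ is bounded in terms of $\alpha$ and $D_0$. After enlarging $K$, we may therefore assume that $D\ge4$ and that $n$ is large. Then $\delta\ge n^{-1/2}$, so $|I|\ge(1-\eta)\delta n$ except with probability at most $\exp(-\eta^2\sqrt n/2)$. Part (a) accounts for the term $\delta\ell^\alpha$.

For the other term we look for a full block, as in \cite{Burstein25}. Let $N=\lfloor D/2\rfloor$, so that $2\le N\le\ell$ and $\delta^N\ge(en)^{-1/2}$. By independence of disjoint blocks, $I$ contains $N$ consecutive integers except with probability at most $\exp(-\lfloor n/\ell\rfloor(en)^{-1/2})$. Translating frequencies does not change $|f|$. So part (a), applied to the whole trigonometric system of length $N$, gives
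$$
\|U_I\|_\Phi^2\ge(1-\eta)2^{-\alpha}\log^\alpha(eN)-K .
$$
Since $\log(eN)\ge\theta-\log4$, the required inequality follows from \eqref{eq:elem}. For large $n$, the two exceptional probabilities add up to less than $n^{-B}$.
\end{proof}

Together, Theorems \ref{main} and \ref{sharp} determine the best possible form of Theorem \ref{thm:burstein}.

\begin{corollary}\label{cor}
For $1\le m\le n$ let
$$
\mathcal K_\alpha(n,m)=\sup_{(\varphi_i)}\ \min_{|I|=m}\|U_I\|_\Phi,
$$
where the supremum is over orthogonal systems of $n$ functions with $\|\varphi_i\|_\infty\le1$. Then $\mathcal K_\alpha(n,m)^2$ is comparable to $M_\alpha(n,m/n)$, with constants depending only on $\alpha$. Moreover, for every $\varepsilon>0$,
$$
\big|\mathcal K_\alpha(n,m)^2-2^{-\alpha}M_\alpha(n,m/n)\big|\le\varepsilon M_\alpha(n,m/n)+K(\alpha,\varepsilon).
$$
\end{corollary}

\begin{proof}
Let $\delta=m/n$. The most likely size of a $\delta$-random set is $m$, so $\Pr(|I|=m)\ge1/(n+1)>n^{-2}$. Theorem \ref{main} with $p=\infty$ and $B=2$ therefore gives the upper bounds.

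Theorem \ref{sharp}(b), for the trigonometric system, gives $\mathcal K_\alpha(n,m)^2\ge cM$. Part (a) gives the lower bound $(1-\varepsilon)2^{-\alpha}\delta\ell^\alpha-K$. For the term $\theta^\alpha$, take $n$ functions from a Walsh system of size $n'$, where $n\le n'<2n$. Any $m$ of them have density at least $\delta/2$ in that system, so the corresponding value of $\theta$ is at least $\theta-\log2$. Part (c) and \eqref{eq:elem} complete the proof.
\end{proof}

\begin{remark}
Two leading constants are not determined here. For the best subset of the trigonometric system, the term $\theta^\alpha$ is obtained only up to a factor depending on $\alpha$. For finite $p$, Theorem \ref{sharp} shows that the order of \eqref{eq:main} is optimal, but we do not prove that the constant $\gamma_p^\alpha$ is.
\end{remark}

\end{document}
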